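\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\UB}{\operatorname{UB}}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Robust Upper Bounds for $L_p$ Adversarial Training ($p\ge2$) on Noise-Stable Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified defenses minimize a computable upper bound of the adversarial loss, and it is usually unknown how much is lost by doing so. We study this question for standard Gaussian inputs in dimension $M$ and $L_p$ attacks with $2\le p\le\infty$, and we give two methods. The first (\textit{Smoothed Robust Upper Bound} or sRUB) turns the first order bound aRUB of Bertsimas et al.\ into a certificate for a smoothed network. The radius shrinks by a factor that depends only on the accuracy and on the mean Euclidean gradient norm $\Gamma$ of the network's softmax output. The second (\textit{Polynomial Robust Upper Bound} or pRUB) keeps the full radius. When the labels are noise stable, for instance when the classes have bounded Gaussian surface area, it learns a classifier whose \emph{certified} loss is within $\eps$ of the smallest adversarial loss of \emph{any} classifier. Its running time is polynomial in $M$ for a fixed $\eps$, stability parameter and number of classes. We also locate the limit of the first approach. For $p>2$, defenses that make polynomially many queries to the network need to give up only a factor $M^{o(1)}$ of the first order radius if $\Gamma=o(\sqrt{\log M})$. If $\Gamma/\sqrt{\log M}\to\infty$, they must give up $M^{1/2-1/p-o(1)}$ in the worst case.
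\end{abstract}

\section{Introduction}

Adversarial training asks for a classifier whose worst case loss over a ball around each input is small on average (Madry et al., 2018). For ReLU networks even the inner maximization is NP-hard (Katz et al., 2017). Certified defenses therefore minimize a tractable upper bound of it (Wong and Kolter, 2018). The resulting guarantees are sound, but they may be far from the robustness that the data allow.

Bertsimas et al.\ (2021) proposed two such bounds in closed form. Their Robust Upper Bound (RUB) is provable, but it is a maximum over the $2M$ vertices of the $L_1$ ball, and they leave other norms as an open problem. Their Approximated Robust Upper Bound (aRUB) linearizes the logits. It applies to every $L_p$ norm and performs well in their experiments, but it certifies nothing. This raises two questions. Can the first order bound be made into a certificate? More fundamentally, is there a tractable upper bound, for a norm such as $L_\infty$, whose minimization \emph{solves} the adversarial training problem?

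There are reasons to expect negative answers. Randomized smoothing gives Euclidean certificates, and passing from these to $L_\infty$ costs a factor $\sqrt M$. Under cryptographic assumptions, some tasks are easy to learn and admit a robust classifier, yet no robust classifier can be found efficiently (Degwekar et al., 2019).

We answer both questions for Gaussian inputs and $2\le p\le\infty$, under the kind of noise stability condition that is standard for ordinary learning in Gaussian space. We use two methods:

\begin{itemize}
\item \textit{Smoothed Robust Upper Bound} or sRUB (Theorem~\ref{thm:srub}): We smooth a given network with Gaussian noise whose variance in each coordinate is an explicit function of the mean absolute input gradients. Suppose that the network has aRUB loss $A$ at radius $\rho$, and that its softmax output has mean Euclidean gradient norm $\Gamma$. For any integer $k\ge1$, the smoothed network has certified error at most $3A+11(\Gamma+1)/\sqrt k$ at radius $\rho/12^k$. The dimension does not appear.

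\item \textit{Polynomial Robust Upper Bound} or pRUB (Theorem~\ref{thm:prub} and Corollary~\ref{cor:bayes}): This is our main result. For noise stable labels and any radius, we train a classifier whose certified cross entropy is within $\eps$ of the smallest adversarial cross entropy of any function. With two classes, the certified error can be brought within $\eps$ of the adversarial Bayes error. For arbitrary labels, the method competes with all networks of a given Euclidean Lipschitz constant, whatever their size. Training and certification take time polynomial in $M$ when the other parameters are fixed. The polynomial does not depend on $p$ or $\rho$.
\end{itemize}

Both methods rest on one fact. For a noise stable function, a small mean gradient in the dual norm allows us to average out all the coordinates except for a set on which the $L_p$ ball has bounded Euclidean radius.

For the first question we also show that noise stability is necessary, and we find how much of it is needed (Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}). Below $\Gamma\approx\sqrt{\log M}$, sRUB certifies almost the whole first order radius, up to a factor $M^{o(1)}$. Above it, no defense that makes polynomially many queries to the network improves on isotropic smoothing by more than a polylogarithmic factor in the worst case.

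These are results about what is possible in polynomial time. The exponent in the running time of pRUB is very large, and its classifier is a polynomial rather than a ReLU network. We do not treat $p<2$ or other input distributions.

Section~\ref{sec:previous} discusses earlier work and Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:srub} and~\ref{sec:prub} present the two methods, and Section~\ref{sec:lower} proves the lower bound. The lemmas are proved in Appendix~\ref{app}.

\section{Previous Works on Provable Robust Learning}\label{sec:previous}

For two classes, the adversarial Bayes error is the value of an optimal transport problem (Bhagoji et al., 2019), but this does not give an efficient classifier in high dimension. Bubeck et al.\ (2019) and Degwekar et al.\ (2019) show that computation can be the obstacle. Algorithms with guarantees against $L_\infty$ attacks are known for special classes, such as halfspaces (Diakonikolas et al., 2020) and quadratic threshold functions (Awasthi et al., 2019). The link between adversarial training and first order regularization has been made rigorous in the limit $\rho\to0$ (Bungert and Stinson, 2024).

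Without an adversary, concepts of bounded Gaussian surface area are learned by polynomial regression (Klivans et al., 2008). The works closest to ours make this method robust to Euclidean attacks. Lange and Vasilyan (2025) learn halfspaces under subgaussian isotropic log-concave marginals, with nearly optimal clean error and with a fraction $O(\rho+\eps)$ of the inputs within distance $\rho$ of the decision boundary. Lange et al.\ (2026a,b) treat general classes with small boundary volume and Lipschitz regression, and they suggest other metrics and adversaries as a direction for future work. We cover every $p\in[2,\infty]$, and we reach the optimal adversarial loss itself up to an additive $\eps$. In exchange, we need Gaussian inputs and a much larger exponent.

Smoothing certificates are due to Lecuyer et al.\ (2019) and Cohen et al.\ (2019), and anisotropic versions appear in Eiras et al.\ (2022). Goldwasser et al.\ (2022) and Lange and Vasilyan (2025) use smoothing to repair a given predictor. For $p>2$, smoothing must put large noise on most coordinates (Blum et al., 2020; see also Kumar et al., 2020). So does sRUB, and our point is that for noise stable networks this noise can be placed where it is harmless. Our lower bound applies to all query algorithms, including those that do not smooth.

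We borrow several tools. Lemma~\ref{lem:key} is a variant of the hypercontractive arguments of Friedgut (1998) and Benjamini et al.\ (1999), whose continuous versions are in Keller et al.\ (2014) and Austin (2016). Lemma~\ref{lem:finite} follows the low rank approach to dense polynomial optimization (de la Vega et al., 2005). The hard networks are sparse versions of the random polytopes of Nazarov (2003). Belovs and Blais (2016) used random disjunctions in a related way for query lower bounds.

\section{The Robust Optimization problem}\label{sec:problem}

Inputs $x\in\R^M$ carry labels $y\in[K]=\{1,\dots,K\}$. The uncertainty set is $\U=\{\delta:\|\delta\|_p\le\rho\}$ with $\rho>0$, and $1/p+1/q=1$. The adversarial loss of a Borel map $z:\R^M\to\R^K$ is
\begin{equation}\label{eq:adv}
\Adv(z)=\E\sup_{\delta\in\U}\Ls\big(y,z(x+\delta)\big).
\end{equation}
The \emph{adversarial error} of a classifier is the same quantity for the zero-one loss. The \emph{adversarial Bayes error} is its infimum over Borel classifiers. The following assumption is in force throughout.

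\begin{assumption}\label{ass}
The input $x$ is standard Gaussian, and $2\le p\le\infty$.
\end{assumption}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\odot$ for the entry-wise product, and $\|f\|_{(r)}=(\E|f(x)|^r)^{1/r}$. A square integrable $f:\R^M\to\R^K$ has an expansion $f=\sum_\alpha\hat f_\alpha h_\alpha$ in orthonormal Hermite polynomials, which satisfy $\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-e_i}$. We put $\deg\alpha=\sum_i\alpha_i$, and $f^{\le k}$ is the part of $f$ of degree at most $k$. For $c\in[0,1]^M$, let
\[
T_cf(x)=\E_\xi\, f\big(c\odot x+\sqrt{1-c^2}\odot\xi\big),\qquad \xi\sim N(0,I_M).
\]
Then $T_ch_\alpha=c^\alpha h_\alpha$, where $c^\alpha=\prod_ic_i^{\alpha_i}$. A scalar $c$ stands for the constant vector. When $c$ is the indicator of $J\subseteq[M]$ we write $T_J$; this operator averages out the coordinates outside $J$. For Lipschitz $f$, define
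\[
\Gamma(f)=\E|\nabla f|,\qquad I_i(f)=\E|\partial_if|.
\]

Let $\eta_j(x)=\Pr(y=j\mid x)$. We call the labels \emph{$\Gamma$-stable} if
\[
\|\eta-T_{\cos\vartheta}\,\eta\|_{(1)}\le\Gamma\vartheta\qquad\text{for all }\vartheta\in[0,\pi/2].
\]
Deterministic labels are $\Gamma$-stable when the Gaussian surface areas of the classes sum to at most $\Gamma$ (Ledoux, 1994). So are labels with Lipschitz $\eta$ and $\Gamma(\eta)\le\Gamma$, by the following standard fact (Pisier, 1986; Klivans et al., 2008).

\begin{lemma}\label{lem:noise}
If $f$ is Lipschitz, then $\|f-T_{\cos\vartheta}f\|_{(1)}\le\vartheta\,\Gamma(f)$ for $\vartheta\in[0,\pi/2]$. If $f$ also takes values in the probability simplex, then $\|f-f^{\le k}\|_{(2)}^2\le2\Gamma(f)/\sqrt k$ for $k\ge1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

The next lemma is used by both methods. It bounds the effect of noise on the low degree part of a function by its mean absolute gradients.

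\begin{lemma}\label{lem:key}
Let $f$ be Lipschitz with $|f|\le1$, and let $w_i\ge I_i(T_{1/\sqrt2}f)$ for all $i$. This holds in particular for $w=I(f)$. Then for all $c\in[0,1]^M$ and $k\ge1$,
\[
\|f^{\le k}-T_cf^{\le k}\|_{(2)}^2\le 6^k\,|(1-c)\odot w|.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

\section{Smoothed Robust Upper Bound for a given network}\label{sec:srub}

Let $z$ be any Lipschitz map, such as a ReLU network of any depth, and let $u=\operatorname{softmax}(z)$. The aRUB objective of Bertsimas et al.\ (2021), averaged over the population, is
\begin{equation}\label{eq:arub}
A=\E\log\sum_{j\in[K]}\exp\Big(z_j(x)-z_y(x)+\rho\,\|\nabla(z_j-z_y)(x)\|_q\Big).
\end{equation}
A small value of $A$ does not make $z$ robust, because $z$ may be steep on a rare set that the adversary can reach. We remove such sets by smoothing. Fix an integer $k\ge1$ and put
\begin{equation}\label{eq:srub}
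w=I(u),\qquad \Lambda=12^k,\qquad a_i=\Lambda^2\|w\|_q^q\,w_i^{2-q},\qquad c_i=\sqrt{\frac{a_i}{1+a_i}},\qquad g=T_cu,
\end{equation}
with $0^0=1$. For $p>2$, the coordinates with smaller gradients receive more noise.

\begin{theorem}\label{thm:srub}
Under Assumption~\ref{ass}, the map $g$ satisfies
\begin{equation}\label{eq:lip}
|g_j(x+\delta)-g_j(x)|\le0.4\,\Lambda\|w\|_q\|\delta\|_p\qquad\text{for all }x,\delta,j.
\end{equation}
Hence the test $g_y(x)>\frac12+0.4\rho\|w\|_q$ certifies that $g$ predicts $y$ on the $L_p$ ball of radius $\rho/12^k$ around $x$. This test fails with probability at most
\[
3A+\frac{11\,(\Gamma(u)+1)}{\sqrt k}.
\]
\end{theorem}

\begin{proof}
The Gaussian measures that define $g(x)$ and $g(x+\delta)$ are at total variation distance at most $(2\pi)^{-1/2}(\sum_ia_i\delta_i^2)^{1/2}$. H\"older's inequality with exponents $p/2$ and $p/(p-2)$ gives $\sum_iw_i^{2-q}\delta_i^2\le\|w\|_q^{2-q}\|\delta\|_p^2$. Since $0\le u_j\le1$, this proves Eq.~\eqref{eq:lip}.

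Next we compare $g$ with $u$. Whenever $w_i>0$ we have $1-c_i\le1/(1+a_i)\le a_i^{-1/2}$, so $|(1-c)\odot w|\le1/\Lambda$. We apply Lemma~\ref{lem:key} to the degrees up to $k$ and Lemma~\ref{lem:noise} to the others, and obtain
\begin{equation}\label{eq:close}
\|u-g\|_{(2)}^2\le2^{-k}+\frac{2\Gamma(u)}{\sqrt k}\le\frac{2(\Gamma(u)+1)}{\sqrt k}.
\end{equation}

It remains to relate $w$ to $A$. Let $s_j=\|\nabla(z_j-z_y)\|_q$ and $A_0=\E[-\log u_y]$. By Jensen's inequality,
\[
A=A_0+\E\log\sum_ju_je^{\rho s_j}\ge A_0+\rho\,\E\sum_ju_js_j.
\]
Also $\partial_iu=\sum_ju_j(e_j-u)\,\partial_i(z_j-z_y)$, and $|e_j-u|\le\sqrt2$. The triangle inequality and $q\le2$ now give
\begin{equation}\label{eq:grad}
\rho\max\{\|w\|_q,\Gamma(u)\}\le\sqrt2\,(A-A_0).
\end{equation}
If the test fails, then $(1-u_y)+|u-g|+(A-A_0)\ge\frac12$. Since $|u-g|\le\frac18+2|u-g|^2$, this implies
\[
(1-u_y)+2|u-g|^2+(A-A_0)\ge\tfrac38.
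\]
By Eq.~\eqref{eq:close} and $\E[1-u_y]\le A_0$, the left side has mean at most $A+4(\Gamma(u)+1)/\sqrt k$. Markov's inequality completes the proof.
\end{proof}

Eq.~\eqref{eq:grad} shows that $\Gamma(u)\le\sqrt2A/\rho$. At a radius of constant order, therefore, the theorem needs no hypothesis beyond a small aRUB loss.

The method can be run from values of $u$ alone. By Lemma~\ref{lem:key}, any upper bound of $I(T_{1/\sqrt2}u)$ may serve as $w$, and $\partial_iT_{1/\sqrt2}u(x)=\E_\xi[\xi_i\,u((x+\xi)/\sqrt2)]$ is the mean of a variable with second moment at most $1$. So $\operatorname{poly}(M,1/\eps)$ samples give, with probability $1-\eps$, a valid $w$ with $\|w\|_q\le\|I(u)\|_q+\eps$. They also evaluate $g$ at a given point within $\eps$. For $\rho\le1$, these errors add $O(\eps)$ to the last step of the proof.

\section{Polynomial Robust Upper Bound for general $\rho$}\label{sec:prub}

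The previous method gives up a factor in the radius and a factor in the loss. We now remove both. Running times count real arithmetic operations and evaluations of elementary functions, of the loss and of its subgradients. A symmetric eigendecomposition counts as polynomial time.

\begin{theorem}\label{thm:prub}
Fix $K$, $B\ge1$, $\Gamma\ge1$ and $\eps\in(0,1)$. Let each $\Ls(j,\cdot)$ be nonnegative, convex and $2$-Lipschitz, with $\Ls(j,0)\le B$. There are a constant $C=C(K,B,\Gamma,\eps)$ and an algorithm with the following properties under Assumption~\ref{ass}.

Given $p$ and $\rho$, the algorithm uses at most $CM^C$ labeled samples and operations. It returns a polynomial $P:\R^M\to\R^K$ and a function $\UB$, computable in $CM^C$ operations, such that
\[
\max_{\delta\in\U}\Ls\big(y,P(x+\delta)\big)\le\UB(x,y)\qquad\text{for all }x,y.
\]
With probability at least $1-\eps$ over the samples,
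\[
\E\,\UB(x,y)\le\Adv(z)+\eps
\]
holds for every Borel map $z$ with $|z|\le B$, provided that either
\begin{enumerate}
\item[(i)] the labels are $\Gamma$-stable, or
\item[(ii)] $z$ is $\Gamma$-Lipschitz for the Euclidean norm.
\end{enumerate}
\end{theorem}

The proof has three steps:
\begin{itemize}
\item \textit{Step \#1 - Select the coordinates:} We find a set $J$ on which $\U$ has bounded Euclidean radius, and such that smoothing $z$ and averaging out the other coordinates barely increases its adversarial loss.
\item \textit{Step \#2 - Truncate the expansion:} We replace the smoothed map by a polynomial, uniformly over the uncertainty set.
\item \textit{Step \#3 - Optimize over a finite set:} We replace $\U$ by a constant number of points, and we train against these points.
\end{itemize}
Below, a \emph{constant} depends only on $K,B,\Gamma$ and $\eps$. We prove the theorem with $8\eps$ in place of $\eps$, which is enough.

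\subsection{Step \#1 - Select the coordinates}

Put $B'=3B\sqrt K$, $\vartheta=\eps/(B'\Gamma)$, $c=\cos\vartheta$ and $C_1=\sqrt K/(1-c)$. Choose integer constants $k$, $R_0$ and $m$, in this order, so that
\begin{equation}\label{eq:constants}
B'c^k\le\eps,\qquad B'\big(6^kC_1/R_0\big)^{1/2}\le\eps,\qquad B'\big((k+2)/m\big)^{1/2}\le\eps.
\end{equation}
Let $n$ be the number of integers $j\in[M]$ with $\rho\, j^{1/2-1/p}\le R_0$. Define
\[
\mu_i=\sum_{\deg\alpha\le k,\ \alpha_i>0}|\hat\eta_\alpha|^2,\qquad\text{so that}\qquad\sum_i\mu_i\le k.
\]
Each $\hat\eta_\alpha$ is the mean of $e_yh_\alpha(x)$, which has second moment $1$. By Chebyshev's inequality and a union bound, polynomially many samples estimate all the $\mu_i$ within $1/(mM)$, with probability $1-\eps$. We assume that this happens.

Let $J$ consist of the $\min\{M,mn\}$ coordinates with the largest estimates. The estimates sum to at most $k+1$, so $\mu_i\le(k+2)/(mn)$ for $i\notin J$ when $n\ge1$. By H\"older's inequality and the choice of $n$, the restriction $\delta_J$ of $\delta$ to $J$ satisfies
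\begin{equation}\label{eq:radius}
|\delta_J|\le R:=\sqrt m\,R_0\qquad\text{for all }\delta\in\U.
\end{equation}
The set $J$ does not depend on $z$. We claim that every $z$ as in the theorem satisfies
\begin{equation}\label{eq:step1}
\Adv(Z)\le\Adv(z)+4\eps,\qquad\text{where } Z=T_JT_cz.
\end{equation}

We have no useful bound on the gradient of $z$ in the dual norm. We therefore apply Lemma~\ref{lem:key} to its worst case loss, averaged over a range of radii:
\[
\ell_j(x,r)=\sup_{\|\delta\|_p\le r}\Ls\big(j,z(x+\delta)\big),\qquad
\psi_j(x)=\frac1{(1-c)\rho}\int_{c\rho}^{\rho}\ell_j(x,r)\,dr.
\]
We have $0\le\ell_j\le3B$, so $|\psi|\le B'$. We also have $\ell_j(x',r)\le\ell_j(x,r+\|x-x'\|_p)$. Shifting the interval of integration shows that $\psi_j$ is $3B/((1-c)\rho)$-Lipschitz for the $L_p$ norm. Hence $f=\psi/B'$ satisfies
\begin{equation}\label{eq:infl}
\|I(f)\|_q\le C_1/\rho.
\end{equation}

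The value $Z(x+\delta)$ is the same Gaussian average of $z$ as $Z(x)$, with the argument shifted by $c\,\delta_J$. For $\delta\in\U$ this shift has $L_p$ norm at most $c\rho$. Convexity of the loss and $\ell_j(\cdot,c\rho)\le\psi_j$ then give $\sup_{\delta\in\U}\Ls(j,Z(x+\delta))\le T_JT_c\psi_j(x)$. Therefore
\begin{equation}\label{eq:three}
\Adv(Z)\le\E\langle\eta,\psi\rangle+\E\langle\eta,T_c\psi-\psi\rangle-\sum_{\alpha\not\subseteq J}c^{\deg\alpha}\langle\hat\eta_\alpha,\hat\psi_\alpha\rangle,
\end{equation}
where $\alpha\subseteq J$ means that $\alpha$ is supported in $J$.

The first term is at most $\Adv(z)$, because $\psi_j\le\ell_j(\cdot,\rho)$. In case (i), the second term equals $\E\langle T_c\eta-\eta,\psi\rangle\le\Gamma\vartheta B'=\eps$. In case (ii), each $\psi_j$ is $2\Gamma$-Lipschitz for the Euclidean norm, and Lemma~\ref{lem:noise} bounds this term by $2\Gamma\sqrt K\vartheta\le\eps$.

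To bound the last sum, let $J^*$ consist of the $n$ coordinates with the largest $I_i(f)$. If $n<M$, every other coordinate has $I_i(f)\le(n+1)^{-1/q}\|I(f)\|_q$, and $\rho(n+1)^{1/2-1/p}>R_0$. Since $(2-q)/q=1-2/p$, Eq.~\eqref{eq:infl} gives
\[
\sum_{i\notin J^*}I_i(f)^2\le(n+1)^{-(1-2/p)}\|I(f)\|_q^2\le(C_1/R_0)^2.
\]
If $n=M$, the left side is zero. We now split the sum in Eq.~\eqref{eq:three} into three parts and apply the Cauchy--Schwarz inequality to each.
\begin{itemize}
\item The terms with $\deg\alpha>k$ contribute at most $B'c^k$.
\item The terms with $\deg\alpha\le k$ and $\alpha\not\subseteq J^*$ have $\sum|\hat f_\alpha|^2\le6^kC_1/R_0$, by Lemma~\ref{lem:key} applied with the indicator of $J^*$. They contribute at most $B'(6^kC_1/R_0)^{1/2}$.
\item Each remaining $\alpha$ involves a coordinate of $J^*\setminus J$. These terms have $\sum|\hat\eta_\alpha|^2\le\sum_{i\in J^*\setminus J}\mu_i\le(k+2)/m$, and they contribute at most $B'((k+2)/m)^{1/2}$.
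\end{itemize}
By Eq.~\eqref{eq:constants}, each part is at most $\eps$. This proves Eq.~\eqref{eq:step1}.

\subsection{Step \#2 - Truncate the expansion}

From now on all maps depend only on $x_J$. By Eq.~\eqref{eq:radius}, we may regard $\U$ as a subset of the Euclidean ball of radius $R$ in $\R^J$. On such a ball, the growth of a polynomial is subexponential in its degree.

\begin{lemma}\label{lem:shift}
A polynomial $G$ of degree at most $d$ satisfies $\|\nabla^jG\|_{(2)}\le d^{j/2}\|G\|_{(2)}$ for all $j\ge1$, and
\[
\Big\|\sup_{|\delta|\le R}|G(\cdot+\delta)|\Big\|_{(2)}\le e^{R\sqrt d}\,\|G\|_{(2)}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:shift}.\end{proof}

Write $Z=\sum_dc^dG_d$, where $G_d$ is the Hermite component of $T_Jz$ of degree $d$. Then $\|G_d\|_{(2)}\le B$. Since $\sum_dc^de^{R\sqrt d}<\infty$, Lemma~\ref{lem:shift} shows that for almost every $x$ the series converges uniformly on the ball of radius $R$ around $x$. Its sum there is $Z$, because $Z$ is continuous. For a large enough constant $D$ we obtain
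\[
\E\sup_{\delta\in\U}|(Z-Z^{\le D})(x+\delta)|\le B\sum_{d>D}c^de^{R\sqrt d}\le\eps.
\]
Let $\mathcal P$ be the set of polynomials $P:\R^J\to\R^K$ of degree at most $D$ with $\|P\|_{(2)}\le B$. It contains $Z^{\le D}$. The loss is $2$-Lipschitz, so Eq.~\eqref{eq:step1} gives
\begin{equation}\label{eq:step2}
\min_{P\in\mathcal P}\Adv(P)\le\Adv(z)+6\eps.
\end{equation}

\subsection{Step \#3 - Optimize over a finite set}

The problem in Eq.~\eqref{eq:step2} is convex in $P$, but its inner maximization is not concave in $\delta$. The next lemma supplies a finite set that plays the role of the vertices in RUB. For $P\in\mathcal P$, let
\[
V_j(x)=\nabla^jP(x)/j!,\qquad H_P(x)=\Big(\sum_{j=1}^D|V_j(x)|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:finite}
Let $\tau>0$ be a constant. Given $P\in\mathcal P$ and $x$, we can compute in polynomial time a set $\mathcal F_P(x)\subseteq\U$ of constant cardinality with the following property. For every $\delta\in\U$, some $\delta'\in\mathcal F_P(x)$ satisfies $|P(x+\delta)-P(x+\delta')|\le\tau H_P(x)$.
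\end{lemma}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

We define pRUB by
\begin{equation}\label{eq:prub}
\UB_P(x,y)=\max_{\delta\in\mathcal F_P(x)}\Ls\big(y,P(x+\delta)\big)+2\tau H_P(x).
\end{equation}
At every $(x,y)$, this is an upper bound of the worst case loss and exceeds it by at most $2\tau H_P(x)$. Lemma~\ref{lem:shift} gives $\E H_P\le e^{\sqrt D}B$. We choose $\tau$ so that $2\tau e^{\sqrt D}B=\eps^2/2$.

In Hermite coordinates, $\mathcal P$ is a Euclidean ball of radius $B$. We run projected stochastic subgradient descent on it from $P_1=0$. At step $i$ we draw a fresh $(x,y)$ and find a maximizer $\delta_i$ in Eq.~\eqref{eq:prub} for $P_i$. We then take a subgradient $\Delta_i$ of $P\mapsto\Ls(y,P(x+\delta_i))$ at $P_i$. By Lemma~\ref{lem:shift},
\[
\E|\Delta_i|^2\le W^2:=4(M+1)^De^{2R\sqrt D}.
\]
Let $P^*$ minimize $\Adv$ over $\mathcal P$. By convexity,
\[
\langle\Delta_i,P_i-P^*\rangle\ge\Ls\big(y,P_i(x+\delta_i)\big)-\Ls\big(y,P^*(x+\delta_i)\big).
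\]
Given $P_i$, the right side has mean at least $\Adv(P_i)-\eps^2/2-\Adv(P^*)$. With step size $\gamma=B/(W\sqrt N)$, we sum the inequalities
\[
\|P_{i+1}-P^*\|_{(2)}^2\le\|P_i-P^*\|_{(2)}^2-2\gamma\langle\Delta_i,P_i-P^*\rangle+\gamma^2|\Delta_i|^2
\]
over $i\le N$. For the average $P$ of $P_1,\dots,P_N$, this gives
\[
\E\big[\Adv(P)-\Adv(P^*)\big]\le\eps^2/2+BW/\sqrt N.
\]
The right side is at most $\eps^2$ for $N=\lceil4B^2W^2/\eps^4\rceil$, which is polynomial in $M$. By Markov's inequality, $\Adv(P)\le\Adv(P^*)+\eps$ with probability at least $1-\eps$. On this event, Eq.~\eqref{eq:step2} yields $\E\,\UB_P\le\Adv(z)+8\eps$. The total failure probability is at most $2\eps$, and Theorem~\ref{thm:prub} is proved. \qed

\medskip
For two standard losses, the bound $|z|\le B$ can be dropped.

\begin{corollary}\label{cor:bayes}
Fix $K$, $\Gamma$ and $\eps$. Under Assumption~\ref{ass}, each of the following can be achieved with probability $1-\eps$, with training and certification time polynomial in $M$.
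\begin{enumerate}
\item[(a)] For $\Gamma$-stable labels, a mean certified cross entropy at most $\eps$ above the adversarial cross entropy of every Borel map $z$. For arbitrary labels, the same holds for every $\Gamma$-Lipschitz $z$.
\item[(b)] For $\Gamma$-stable labels and $K=2$, a certified error at most $\eps$ above the adversarial Bayes error.
\end{enumerate}
\end{corollary}

\begin{proof}
It is enough to obtain $O(\eps)$ for $\eps\le\frac12$.

(a) Let $u=\operatorname{softmax}(z)$ and $z_j'=\log((1-\eps)u_j+\eps/K)$. Then $|z'|\le\sqrt K\log(K/\eps)$, and the cross entropy of $z'$ exceeds that of $z$ by at most $2\eps$ at every point. If $z$ is $\Gamma$-Lipschitz, then $|\nabla z_j'|\le|\nabla\log u_j|\le\sqrt2\,\Gamma$. Apply Theorem~\ref{thm:prub} to $z'$, with $\sqrt{2K}\,\Gamma$ in place of $\Gamma$.

(b) Use the hinge loss $\Ls(y,z)=[\frac12+z_{3-y}-z_y]^+$. For a classifier $h$, the map $z=\frac12e_{h}$ has $\Adv(z)$ equal to the adversarial error of $h$. So $\E\,\UB$ exceeds the adversarial Bayes error by at most $\eps$. Predict class $1$ when $P_1-P_2>\beta$. A point with $y=1$ is certified if $\UB<\frac12-\beta$, and a point with $y=2$ is certified if $\UB\le\frac12+\beta$. For $\beta$ uniform in $[-\frac12,\frac12]$, the certificate fails with probability at most $\UB(x,y)$. Hence some $\beta$ has certified error at most $\E\,\UB$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\eps^{-2}\log(1/\eps))$ fresh samples find a threshold within $\eps$ of the best one, with probability $1-\eps$.
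\end{proof}

\section{Limits of First Order Certificates}\label{sec:lower}

The radius in Theorem~\ref{thm:srub} deteriorates exponentially in $\Gamma(u)^2$. We now show that every general way of post-processing a network breaks down where sRUB does.

A \emph{defense with $Q$ queries} is a randomized algorithm that receives a test point, asks for the value and gradient of the network at $Q$ adaptively chosen points, and outputs a class. Queries made before the test point arrives are included in $Q$, and computation is unlimited. Its error at radius $r$ is
\[
\E\sup_{\|\delta\|_p\le r}\Pr(\text{the output at }x+\delta\text{ is not }y),
\]
where the probability is over the coins of the defense. An adversary who also sees the coins can only do better.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds under Assumption~\ref{ass} for all large $M$. Let $t$ be an integer with $\sqrt{\log M}\le t\le M^{1/16}$, and let $\rho=t^{-6}$. For every defense with $Q\le e^{t^2/100}$ queries, there are a ReLU network with two classes and a labeling rule such that:
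\begin{enumerate}
\item[(a)] the network has $\Gamma(u)\le Ct$ and aRUB loss $A\le C/t$ at radius $\rho$, and the labeling rule has adversarial error at most $C/t^2$ at radius $\rho$;
\item[(b)] the defense has error greater than $1/3$ at radius $60\,t\,M^{1/p-1/2}$.
\end{enumerate}
\end{theorem}

Class $1$ will be a union of many halfspaces with sparse normals. In the network, each halfspace has its own switch, a rare event with a dense normal that turns it off. The adversary triggers the switch of the halfspace that contains $x$. A query that undoes the switch must be so far from $x$ that it has also left the halfspace.

\begin{proof}
Let $s=t^6$. After ignoring fewer than $s$ coordinates, we may assume that $[M]$ is split into $s$ blocks of equal size, with $t^{16}/2\le M\le e^{t^2}$. The ignored coordinates act as extra coins. It is then enough to prove (b) with $40$ in place of $60$. Let $\varphi$ and $\bar\Phi$ be the Gaussian density and tail, and put $N=\lceil1/\bar\Phi(t)\rceil=O(te^{t^2/2})$.

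\textit{The networks.} For $j\in[N]$, draw independent unit vectors $v_j$ and $b_j$. The vector $v_j$ has one entry $\pm s^{-1/2}$ in each block, with uniform position and sign. The vector $b_j$ is uniform in $\{\pm M^{-1/2}\}^M$. The label is $1$ if $S(x):=\max_jv_j^\top x-t\ge0$, and $2$ otherwise.

Let $\phi$ interpolate $r\mapsto r^2$ linearly between the integers of $[-4t,4t]$, and let it be constant beyond them. Define
\begin{align*}
\omega(x)&=\min\Big\{3t-\|x\|_\infty,\ 3-\frac1M\sum_i\phi(x_i)\Big\},\\
\tilde S(x)&=\min\Big\{\omega(x),\ \max_j\min\{v_j^\top x-t,\ 3t-b_j^\top x\}\Big\}.
\end{align*}
The logits are $z_1=t\operatorname{clip}(t^3\tilde S)$ and $z_2=0$, where $\operatorname{clip}$ projects onto $[-1,1]$. They are computed by a ReLU network.

\textit{Proof of (a), for every draw.} Let $\mathcal B$ be the set where $\omega\le1$ or $b_j^\top x\ge3t-1$ for some $j$. Since $\phi(r)\le r^2+\frac14$,
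\[
\Pr(\mathcal B)\le(2M+N)e^{-(3t-1)^2/2}+\Pr\big(|x|^2\ge\tfrac74M\big)\le e^{-3t^2}.
\]
We always have $|z_1|\le t$ and $\|\nabla z_1\|_1\le t^4\sqrt M\le e^{t^2}$. So $\mathcal B$ contributes $o(1/t)$ to $A$ and to $\Gamma(u)$.

Outside $\mathcal B$ we have $z_1=t\operatorname{clip}(t^3S)$. The band $|S|\le t^{-3}$ has probability at most $2t^{-3}N\varphi(t-t^{-3})=O(t^{-2})$. In the band, $\rho\|\nabla z_1\|_q\le\rho\, t^4\sqrt s=t$, so the integrand of Eq.~\eqref{eq:arub} is at most $3t$. Outside the band it is at most $e^{-t}$. Thus $A=O(1/t)$. The derivative of the logistic function integrates to $1$, so each $v_j$ contributes at most $\sqrt2\,\varphi(t-t^{-3})$ to $\Gamma(u)$. Thus $\Gamma(u)=O(t)$. Finally, a perturbation in $\U$ changes $S$ by at most $\rho\sqrt s=t^{-3}$, so the labeling rule is robust outside the band.

\textit{The number of halfspaces that contain $x$.} Let $\pi(x)=\Pr_{v_1}(v_1^\top x\ge t)$, so that $\E\pi=\bar\Phi(t)$. The supports of $v_1$ and $v_2$ share $\nu\sim\operatorname{Bin}(s,s/M)$ coordinates. If $\nu=0$, the two halfspaces are independent events. In general, $(v_1+v_2)^\top x$ has variance at most $2+2\nu/s$, so their intersection has probability at most $e^{-t^2/(1+\nu/s)}\le e^{-t^2+\nu}$. Hence
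\[
\operatorname{Var}(N\pi)\le N^2e^{-t^2}\,\E[e^\nu;\,\nu\ge1]=O(t^2s^2/M)=o(1),
\]
and $N\pi(x)\to1$ in probability.

\textit{One term is hidden from the defense.} Call $x$ \emph{good} if $\|x\|_\infty\le3t$ and $|x|^2\le1.01M$. This has probability $1-o(1)$. Let $x'=x+40t\,b_1$. Run the defense at $x'$ on the network with term $j=1$ deleted, and let $\hat y$ be its output. Its queries depend only on $x'$, the other terms and its coins.

Say that a query $\zeta$ \emph{exposes} term $1$ if
\[
\omega(\zeta)\ge-1,\qquad v_1^\top\zeta\ge t-1,\qquad b_1^\top\zeta\le3t+1.
\]
Near any other point, the full and the reduced networks agree. So the defense also outputs $\hat y$ on the full network, unless some query exposes term $1$. We claim that each query satisfies
\begin{equation}\label{eq:expose}
\Pr(\zeta\text{ exposes})\le e^{-t^2/10},\qquad
\Pr(x\text{ good},\ v_1^\top x\ge t,\ \zeta\text{ exposes})\le2e^{-0.52t^2}.
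\end{equation}

The condition $\omega(\zeta)\ge-1$ implies $\|\zeta\|_\infty\le4t$ and $|\zeta|^2\le4M$, so we consider only such queries. For a fixed $\lambda$ with $\|\lambda\|_\infty\le4t^2$,
\begin{equation}\label{eq:mgf}
\E\, e^{v_1^\top\lambda}=\prod_{\text{blocks}}\Big(\frac sM\sum_{i\in\text{block}}\cosh\frac{\lambda_i}{\sqrt s}\Big)\le\exp\Big((1+o(1))\frac{|\lambda|^2}{2M}\Big).
\end{equation}
The vector $v_1$ is independent of $(x,\zeta)$. Chernoff's bound with $\lambda=t\zeta/4$ gives $\Pr_{v_1}(v_1^\top\zeta\ge t-1)\le e^{-(1/8-o(1))t^2}$, which proves the first claim. For the second claim, let $x$ be good. We distinguish two cases.

Suppose that $x^\top\zeta\le M/2$, and take $\lambda=t(x+\zeta/8)$. Then $|\lambda|^2\le(1.01+\frac18+\frac1{16})t^2M\le1.2\,t^2M$. The event in question forces $v_1^\top\lambda\ge\frac98t^2-\frac t8$. By Eq.~\eqref{eq:mgf}, its probability is at most $e^{-(0.525-o(1))t^2}$.

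Suppose instead that $x^\top\zeta>M/2$. Then $x'^\top\zeta\ge M/2-80t\sqrt M\ge M/4$, and $\|x'\|_\infty\le4t$. Condition only on $x'$, the other terms and the coins, and assume that these two inequalities hold. This fixes $\zeta$. The entries of $\sqrt M\,b_1$ are now independent signs with means $\tanh(40t\,x_i'/\sqrt M)$. Since $|\tanh r-r|\le|r|^3/3$, the conditional mean of $b_1^\top\zeta$ is at least
\[
40t\,x'^\top\zeta/M-O(t^7/M)\ge10t-1.
\]
By Hoeffding's inequality, $b_1^\top\zeta\le3t+1$ has conditional probability at most $e^{-(7t-2)^2/8}\le e^{-t^2}$. This proves Eq.~\eqref{eq:expose}.

\textit{Proof of (b).} If exactly one $j$ has $v_j^\top x\ge t$, the adversary adds $40t\,b_j$. If there is no such $j$, it adds $40t\,b_1$. These perturbations have $L_p$ norm $40t\,M^{1/p-1/2}$.

Let $\mathcal E$ be the event that $x$ is good and $v_j^\top x<t$ for all $j\ge2$. The terms are exchangeable, and $v_1$ is independent of $(x,\mathcal E,\hat y)$. So the error, averaged over the draw of the network, is at least
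\[
\E\Big[\mathbf 1_{\mathcal E}\big(N\pi\,\mathbf 1_{\hat y\ne1}+(1-\pi)\mathbf 1_{\hat y\ne2}\big)\Big]-Q\big(2Ne^{-0.52t^2}+e^{-t^2/10}\big).
\]
The subtracted quantity is $o(1)$. The expectation is at least
\[
\E\big[\mathbf 1_{x\text{ good}}\,(1-\pi)^{N-1}\min\{N\pi,1-\pi\}\big]=e^{-1}-o(1).
\]
Since $e^{-1}>1/3$, some draw satisfies (b).
\end{proof}

\begin{corollary}\label{cor:threshold}
Under Assumption~\ref{ass}, fix $p>2$ and let $M\to\infty$. Consider networks with two classes, $\Gamma(u)\le\Gamma_M$, and aRUB loss $o(1)$ at a given radius $\rho\le1$. Consider defenses with polynomially many queries.
\begin{enumerate}
\item[(a)] If $\Gamma_M=o(\sqrt{\log M})$, sRUB has error $o(1)$ at radius $\rho M^{-o(1)}$.
\item[(b)] If $\Gamma_M/\sqrt{\log M}\to\infty$, every defense has error greater than $1/3$ at radius $60\rho M^{1/p-1/2}\log^7M$, for some such sequence of networks, labels and radii.
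\item[(c)] For any $\Gamma_M$, isotropic smoothing has error $o(1)$ at radius $\frac14\rho M^{1/p-1/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use the sampled version of Theorem~\ref{thm:srub}, with $k=o(\log M)$ chosen so that $(\Gamma_M+1)/\sqrt k\to0$. For (b), use Theorem~\ref{thm:lower} with $t=\lfloor\min\{\Gamma_M/C,\log M\}\rfloor$; then $e^{t^2/100}$ grows faster than any polynomial in $M$. For (c), let $g=T_{\cos\vartheta}u$ with $\vartheta=\arctan\rho$. Lemma~\ref{lem:noise} and Eq.~\eqref{eq:grad} give $\E[1-g_y]\le\sqrt2A=o(1)$. The perturbations have $|\delta|\le\rho/4$, so they change $g_y$ by at most $0.1$, as in the proof of Eq.~\eqref{eq:lip}. It remains to apply Markov's inequality and to evaluate $g$ by sampling.
\end{proof}

\section{Conclusions}

For Gaussian inputs, noise stable labels and $p\ge2$, one can minimize a provable upper bound of the adversarial loss in polynomial time and end within any fixed $\eps$ of the true optimum. In this setting, neither the need for a certificate nor the choice of $L_\infty$ over $L_2$ creates a computational gap. The first order bound aRUB also yields a certificate after a closed-form smoothing. For $p>2$ this improves polynomially on isotropic smoothing below the threshold $\Gamma\approx\sqrt{\log M}$, and above it no defense with polynomially many queries can do so in the worst case.

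Several questions remain open. For $p<2$ a robust classifier can depend on all of its coordinates, so Step \#1 fails, and we do not know whether Theorem~\ref{thm:prub} holds. The degree $D$ is exponential in a power of $\Gamma/\eps$, and it would be useful to reduce it. Finally, Theorem~\ref{thm:lower} does not cover defenses that read the weights of the network.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item T. Austin. On the failure of concentration for the $\ell^\infty$-ball. \emph{Israel J. Math.}, 2016.
\item P. Awasthi, A. Dutta, A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. \emph{NeurIPS}, 2019.
\item A. Belovs, E. Blais. A polynomial lower bound for testing monotonicity. \emph{STOC}, 2016.
\item I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 1999.
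\item D. Bertsimas, X. Boix, K. Villalobos Carballo, D. den Hertog. Robust upper bounds for adversarial training. arXiv:2112.09279, 2021.
\item A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\item A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{JMLR}, 2020.
\item S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. \emph{ICML}, 2019.
\item L. Bungert, K. Stinson. Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning. arXiv:2211.15223, version of 2024.
\item J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\item A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. \emph{COLT}, 2019.
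\item W. F. de la Vega, R. Kannan, M. Karpinski, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. \emph{STOC}, 2005.
\item I. Diakonikolas, D. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. \emph{NeurIPS}, 2020.
\item F. Eiras et al. ANCER: Anisotropic certification via sample-wise volume maximization. \emph{TMLR}, 2022.
\item E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 1998.
\item S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.
\item M. Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. \emph{ICML}, 2013.
\item G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. \emph{CAV}, 2017.
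\item N. Keller, E. Mossel, A. Sen. Geometric influences II: Correlation inequalities and noise sensitivity. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2014.
\item A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.
\item A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. \emph{ICML}, 2020.
\item J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026a.
\item J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026b.
\item J. Lange, A. Vasilyan. Robust learning of halfspaces under log-concave marginals. arXiv:2505.13708, 2025.
\item M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. \emph{IEEE S\&P}, 2019.
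\item M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. \emph{Bull. Sci. Math.}, 1994.
\item A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\item F. Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, 2003.
\item R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\item G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\item E. Wong, Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. \emph{ICML}, 2018.
\end{list}

\appendix
\section{Proofs of Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Let $x_r=x\cos r+\xi\sin r$. For each $r$, the vectors $x_r$ and $dx_r/dr$ are independent standard Gaussians. Hence $\E|\frac d{dr}f(x_r)|\le\Gamma(f)$, and so $\E|f(x)-f(x_\vartheta)|\le\vartheta\,\Gamma(f)$. Jensen's inequality gives the first claim.

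The simplex has diameter $\sqrt2$. For $f$ with values in it,
\[
2\sum_\alpha\big(1-(\cos\vartheta)^{\deg\alpha}\big)|\hat f_\alpha|^2=\E|f(x)-f(x_\vartheta)|^2\le\sqrt2\,\vartheta\,\Gamma(f).
\]
Take $\vartheta=k^{-1/2}$. Since $\cos\vartheta\le e^{-\vartheta^2/2}$, every term of degree above $k$ has weight at least $2(1-e^{-1/2})>1/\sqrt2$ on the left. The second claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We use Gaussian hypercontractivity: a real polynomial $G$ of degree at most $k$ satisfies $\|G\|_{(4)}\le3^{k/2}\|G\|_{(2)}$ (O'Donnell, 2014, Chapters 9 and 11). Minkowski's inequality, applied to $\sum_jG_j^2$, extends this to vector valued polynomials.

Let $F=T_{1/\sqrt2}f$. Then $\partial_iF=2^{-1/2}T_{1/\sqrt2}\partial_if$, so $I_i(F)\le I_i(f)$. The numbers $s_i=\|\partial_iF\|_{(2)}$ satisfy
\[
\sum_is_i^2=\sum_\alpha(\deg\alpha)\,2^{-\deg\alpha}|\hat f_\alpha|^2\le1.
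\]
Let $G=(\partial_iF)^{\le k}$. Two applications of the Cauchy--Schwarz inequality give
\[
\|G\|_{(2)}^4=\big(\E\langle\partial_iF,G\rangle\big)^2\le\E|\partial_iF|\cdot\E\big[|\partial_iF|\,|G|^2\big]\le w_is_i\|G\|_{(4)}^2\le3^kw_is_i\|G\|_{(2)}^2.
\]
Therefore $\sum_{\deg\alpha\le k}\alpha_i|\hat f_\alpha|^2\le2^k\|G\|_{(2)}^2\le6^kw_is_i$. Finally, $(1-c^\alpha)^2\le1-c^\alpha\le\sum_i\alpha_i(1-c_i)$. Hence
\[
\|f^{\le k}-T_cf^{\le k}\|_{(2)}^2\le6^k\sum_i(1-c_i)w_is_i\le6^k|(1-c)\odot w|,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

We have $\|\nabla G\|_{(2)}^2=\sum_\alpha(\deg\alpha)|\hat G_\alpha|^2\le d\,\|G\|_{(2)}^2$. Iterating this gives the first claim. By Taylor's formula, $|G(x+\delta)|\le\sum_{j\ge0}R^j|\nabla^jG(x)|/j!$ whenever $|\delta|\le R$. The second claim follows from the triangle inequality. \qed

\subsection{Proof of Lemma~\ref{lem:finite}}\label{app:finite}

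Write $H=H_P(x)$ and $V_j=V_j(x)$, so that $P(x+\delta)=P(x)+\sum_{j=1}^DV_j[\delta,\dots,\delta]$. Unfold $V_j$ into a matrix $\bar V_j$ whose rows are indexed by its first input index. The matrix $\Sigma=\sum_j\bar V_j\bar V_j^\top$ is positive semidefinite and has trace $H^2$.

Put $\sigma=\tau/(4D^2R^D)$ and $d=\lceil4R^2/\sigma^2\rceil$. Let $\Pi$ project onto the top $d$ eigenvectors of $\Sigma$, or onto all of $\R^J$ if $J$ has at most $d$ elements. The remaining eigenvalues are at most $H^2/d$. For $|v|\le2R$ it follows that
\[
|\bar V_j^\top v|\le(v^\top\Sigma v)^{1/2}\le H\big(|\Pi v|+\sigma\big).
\]
Each $V_j$ is symmetric in its input indices, and $R\ge1$. Replacing $\delta$ by $\delta'$ in one argument at a time gives, for $\delta,\delta'\in\U$,
\begin{equation}\label{eq:proj}
|P(x+\delta)-P(x+\delta')|\le D^2R^DH\big(|\Pi(\delta-\delta')|+\sigma\big).
\end{equation}

Take a grid that is a $\sigma$-net of the ball of radius $R$ in the range of $\Pi$. It has constant cardinality. For each grid point $v$, compute $\delta_v\in\U$ that minimizes $|\Pi\delta-v|^2$ up to an additive $\sigma^2$. The Frank--Wolfe method does this with $O(R^2/\sigma^2)$ linear minimizations over $\U$ (Jaggi, 2013), and each of these has a closed form. Let $\mathcal F_P(x)$ be the set of the points $\delta_v$.

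Given $\delta\in\U$, choose a grid point $v$ with $|\Pi\delta-v|\le\sigma$. Then $|\Pi\delta_v-v|\le\sqrt2\,\sigma$, so $|\Pi(\delta-\delta_v)|\le3\sigma$. By Eq.~\eqref{eq:proj}, $|P(x+\delta)-P(x+\delta_v)|\le4\sigma D^2R^DH=\tau H$. \qed

\end{document}
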